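# Gaussian Kernels, Laplacian Eigenfunctions, and Smoothing on Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sphere, the Gaussian kernel has the same eigenfunctions as the Laplacian and ranks them in the same order. We prove that a compact submanifold of Euclidean space on which this happens, even for one bandwidth, is a sphere or a projective space with its standard metric. We also find all submanifolds on which it happens for every bandwidth.

## 1 Introduction

A kernel norm is often described as a penalty on roughness. Minh, Niyogi and Yao [13], continuing [17], justified this description on $S^{n-1}$. There the Mercer eigenfunctions of the Gaussian and polynomial kernels are spherical harmonics, and the eigenvalues decrease with the order of the harmonic. The kernel norm therefore behaves like a spline penalty: an eigenfunction of the Laplacian is charged more when it oscillates more. The sphere was offered in [13] as a model case of learning on a manifold.

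We ask on which manifolds this explanation is valid. Equivalently, when does the Mercer feature map of the Gaussian kernel, at a fixed bandwidth, consist of the Laplacian eigenfunctions in their natural order? The answer turns out to be a short list.

Our results, and their relation to earlier work, are as follows.

1. If the Gaussian kernel has this property on a compact submanifold $M\subset\mathbb R^n$ for a single bandwidth $\sigma$, then $M$ is a compact rank one symmetric space, and it is embedded by the feature map of an invariant kernel (Theorem 1). No symmetry or analyticity is assumed. Previous comparisons on general submanifolds are asymptotic. As $\sigma\to0$ the kernel recovers the Laplacian [3], [7], with an expansion known to all orders [11]. As $\sigma\to\infty$ kernel PCA tends to linear PCA [1]. The exact results that we know of start from a homogeneous space [2], [13], [16], [17]. We know of no earlier converse.

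2. Theorem 2 lists the submanifolds on which the property holds for all bandwidths. Every compact rank one symmetric space occurs. The list also contains every submanifold on which all the polynomial kernels have the property (Corollary 1).

3. If one Gaussian kernel merely commutes with the Laplacian, then $M$ is algebraic and its Laplacian eigenfunctions are rational functions (Theorem 3). This is the first step towards Theorem 1.

4. The closest geometric result is Szabó's theorem [18] on compact harmonic manifolds, for which the heat kernel is a function of geodesic distance. Our hypothesis says nothing about geodesic distance. Most of our work goes into deducing that the geodesics of $M$ are congruent helices, as in [4], [15], after which Szabó's theorem can be brought in. On the way we find that the spectrum lies in a quadratic progression. Zelditch [20] asked whether a degeneracy of this kind characterizes rank one symmetric spaces. We bypass that question by using the kernel a second time. We borrow the study of complexified geodesics and a divisor at infinity from the theory of Grauert tubes, see [6]. Deducing algebraicity from a Bernstein-type bound is in the spirit of [5].

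**Notation:** $M\subset\mathbb R^n$ is a compact, connected, smooth submanifold without boundary, of dimension $m\ge1$. Its normalized volume is $\mu$, its Laplacian is $\Delta\ge0$, and $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$. We write $L_Kf(x)=\int_MK(x,t)f(t)\,d\mu(t)$. The Gaussian kernel is $K(x,t)=\exp(-|x-t|^2/\sigma^2)$. On $\mathbb C^n$, $z\cdot t=\sum z_it_i$ is bilinear and $|z|^2=z\cdot\bar z$.

## 2 Smoothing Kernels

**Definition 1.** *A Mercer kernel $K$ is **smoothing** on $M$ if $L^2_\mu(M)$ has a real orthonormal basis $\{\phi_j\}_{j\ge0}$ such that*

$$\Delta\phi_j=\nu_j\phi_j,\quad L_K\phi_j=\lambda_j\phi_j,\qquad \nu_0\le\nu_1\le\cdots,\quad\lambda_0\ge\lambda_1\ge\cdots\tag{1}$$

This is the decreasing spectrum property of [13, Section 5.2], except that we allow $L_K$ to split an eigenspace $E_\nu$ of $\Delta$. It says that $L_K$ commutes with $\Delta$, and that $\langle L_K\phi,\phi\rangle\ge\langle L_K\phi',\phi'\rangle$ for unit vectors $\phi\in E_\nu$, $\phi'\in E_{\nu'}$ with $\nu<\nu'$. It is thus preserved by nonnegative combinations and uniform limits of kernels.

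### 2.1 Rigidity at One Bandwidth

The compact rank one symmetric spaces are the spheres, including the circle, the real, complex and quaternionic projective spaces, and the Cayley plane. Let $X$ be one of them. Let $\{Y_{k,j}\}_j$ be a real orthonormal basis of its $k$-th Laplacian eigenspace, where $k=0$ corresponds to the constants. Weights $a_1,\dots,a_L\ge0$ define the feature map

$$\Phi_a(x)=\big(\sqrt{a_k}\,Y_{k,j}(x)\big)_{1\le k\le L,\ j}\tag{2}$$

We call two subsets of Euclidean spaces *congruent* if there is a bijection between them that preserves Euclidean distances.

**Theorem 1.** *Suppose that the Gaussian kernel is smoothing on $M$ for some $\sigma>0$. Then $M$ is isometric to a compact rank one symmetric space $X$, and is congruent to $\Phi_a(X)$ for some weights $a$. In particular, $L_K$ is a function of $\Delta$.*

### 2.2 Classification for All Bandwidths

**Theorem 2.** *The following are equivalent.*

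*(i) The Gaussian kernel is smoothing on $M$ for every $\sigma>0$.*

*(ii) It is smoothing on $M$ for arbitrarily large $\sigma$.*

*(iii) $M$ is congruent to $\Phi_a(X)$, where $X$ is a compact rank one symmetric space and $a_1\ge a_2\ge\dots\ge a_L>0$.*

**Corollary 1.** *If $(1+x\cdot t)^d$ is smoothing on $M$ for every $d\in\mathbb N$, then $M$ satisfies (i)–(iii).*

*Example 1 ($L=1$).* Condition (iii) holds for round spheres, for the space of rank one orthogonal projectors in $\mathbb R^{N\times N}$, and for $SO(3)\subset\mathbb R^{3\times3}$. On the sphere, this shows that the restriction $\sigma\ge(2/n)^{1/2}$ in [13] is unnecessary. That case also follows from the classical monotonicity of the Bessel function $I_\nu$ in $\nu$.

*Remark 1.* For a prescribed $\sigma$, Theorem 1 reduces the question to the monotonicity of the Jacobi coefficients of an explicit function of one variable. We do not describe the admissible weights $a$ more explicitly. Nor do we treat manifolds with boundary or nonuniform measures.

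## 3 Commutation without Ordering

**Theorem 3.** *Suppose that $L_K$ commutes with $\Delta$ for one Gaussian kernel $K$. Then $M$ lies in an irreducible algebraic variety of dimension $m$. The eigenfunctions of $\Delta$ are rational functions, and their linear span is an algebra containing the polynomials.*

The ordering in (1) cannot be dropped from Theorem 1.

*Example 2 (Flat tori).* Let $M\subset\mathbb R^4$ be the product of circles of radii $1$ and $b$, with $b^2$ irrational. The Fourier mode $(k,l)$ has $\nu=k^2+l^2/b^2$, and $\lambda$ is proportional to $I_k(2/\sigma^2)I_l(2b^2/\sigma^2)$. Since $\nu$ determines $|k|$ and $|l|$, the operator $L_K$ is a function of $\Delta$. But $-\log\lambda\sim(|k|+|l|)\log(|k|+|l|)$, so this function is not monotone.

*Example 3 (Higher rank).* Consider $SO(N)$ with $N\ge4$, or the projectors of rank $k$ in $\mathbb R^{N\times N}$ with $2\le k\le N-2$. The Gaussian kernel is invariant and commutes with $\Delta$. By Theorem 1 it is not smoothing for any $\sigma$.

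## A Proofs of Results

We prove Theorem 3 first. After a dilation we may assume $\sigma^2=2$. Functions are complex valued, and $C,c>0$ denote constants. Put $r_j=\sqrt{\nu_j}$. We use the standard bounds

$$\#\{j:r_j\le r\}=O(r^m),\qquad\|\phi_j\|_\infty\le C(1+r_j)^m.$$

All eigenvalues of the Gaussian kernel are positive, because its Fourier transform is positive.

Suppose that commuting, possibly complex, vector fields $X_r$ form a frame on an open subset of $M$. If $\Gamma(f,g)=\sum G^{rs}X_rf\,X_sg$ and $\delta=\det G$, then

$$\Delta=-\sum X_rG^{rs}X_s+\frac12\sum\frac{X_r\delta}{\delta}\,G^{rs}X_s\tag{3}$$

### A.1 Proof of Theorem 3

Commutation means that $\Delta_xK=\Delta_tK$ on $M\times M$, and hence $\Delta_x^kK=\Delta_t^kK$ for all $k$. Let $\mathcal P$ be the ring of polynomial functions on $M$, and $\mathcal P_k$ the subspace of degree at most $k$. Let $\mathcal I$ be the ideal of polynomials vanishing on $M$, and $V\subset\mathbb C^n$ its zero set. Let $\Pi(x)$ be the orthogonal projection onto $T_xM$.

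**Lemma 1.** *$M$ is real analytic and $V$ is irreducible. The entries of $\Pi$, and the functions $\Delta^kf$ with $f\in\mathcal P$, are rational functions that are locally bounded on $V$.*

*Proof.* For $x\in M$ and $t\in\mathbb C^n$ put $S_k(x,t)=\Delta_x^kK(x,t)/K(x,t)$. This is a polynomial in $t$ of degree at most $2k$. The operator $e^{x\cdot x/2}\Delta^ke^{-x\cdot x/2}$ sends the restriction of a smooth function $F$ on $\mathbb R^n$ to $S_k(x,\partial)F$, as one checks on exponentials. The quadratic part of $S_1$ is $-t^T\Pi t$. So it suffices to study the coefficients of $S_k$.

On $M\times M$ the function $S_k$ is symmetric, so it belongs to $\mathcal P_{2k}$ in each variable separately. Hence there is a polynomial $Q_k$, of degree at most $2k$ in each variable, with

$$S_k(x,\cdot)-Q_k(x,\cdot)\in\mathcal I\qquad(x\in M)\tag{4}$$

If $f\in\mathcal I$, then $f(x)e^{x\cdot t}$ vanishes for $x\in M$. Leibniz's rule gives

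$$\sum_\alpha\frac1{\alpha!}\,\partial_t^\alpha S_k(x,t)\,\partial^\alpha f(x)=0\qquad(x\in M,\ t\in\mathbb C^n)\tag{5}$$

For $z\in\mathbb C^n$ define an inner product on polynomials by

$$\langle f,g\rangle_z=\sum_\alpha\frac1{\alpha!}\,\partial^\alpha f(\bar z)\,\overline{\partial^\alpha g(\bar z)}.$$

The ideal $\mathcal I$ is spanned by real polynomials. So (5) with $t=\bar x$ says that $S_k(x,\cdot)\perp\mathcal I$ for $\langle\,,\rangle_x$. By (4), $S_k(x,\cdot)$ is the orthogonal projection of $Q_k(x,\cdot)$ onto the complement of $\mathcal I$ among polynomials of degree at most $2k$. By Cramer's rule its coefficients are rational in $x$. The denominator is a Gram determinant, which is positive on $\mathbb R^n$.

Locally $M$ is a graph $y=f(s)$, and the derivative of $f$ is a rational function of $\Pi(s,f(s))$. Along rays this is an analytic differential equation with analytic parameters. Thus $M$ is analytic, $\mathcal P$ is a domain, and $V$ is irreducible.

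Now (4) and (5) are rational identities in $x$, so they persist at points $z\in V$ where the denominator is nonzero. Taking $t=\bar z$ shows that $S_k(z,\cdot)$ is again the orthogonal projection of $Q_k(z,\cdot)$. Hence $\|S_k(z,\cdot)\|_z\le\|Q_k(z,\cdot)\|_z$, which is locally bounded. □

Let $\mathbb F$ be the field of rational functions on $V$, viewed also as meromorphic functions on $M$. It is preserved by $\Delta$ and $\Gamma$. Let $\mathcal A\subset\mathbb F$ be the smallest $\Delta$-invariant algebra containing $\mathcal P$. Its elements are smooth on $M$.

Let $\bar V$ be the normalization of the projective closure of $V$. For a prime divisor $D\subset\bar V$, let $\deg_Df$ be the order of the pole of $f$ along $D$, negative if $f$ vanishes there. Let $\mathcal O_D=\{f:\deg_Df\le0\}$ be the local ring. Finitely many divisors lie at infinity, and we call the others finite. A locally bounded rational function belongs to $\mathcal O_D$ for every finite $D$.

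**Lemma 2.** *If $D$ is finite, then $\mathcal A\subset\mathcal O_D$.*

*Proof.* The principal $m\times m$ minors of $\Pi$ lie in $\mathcal O_D$ and sum to $1$, so one of them is a unit. Say it is $\delta=\det G$, where $G=(\Pi_{rs})_{r,s\le m}$. Let $\partial_1,\dots,\partial_m$ be the coordinate fields of the chart $(x_1,\dots,x_m)$ on $M$. They preserve $\mathbb F$. We show by induction on $k=|\alpha|$ that $\partial^\alpha\mathcal P\subset\mathcal O_D$.

The differential operators mapping $\mathcal P$ into $\mathcal O_D$ form a left $\mathcal O_D$-module. This module contains $\Delta^k$ and is closed under commutators with the $x_r$. So for each form $p$ of degree $k$ over $\mathcal O_D$, it contains an operator of order at most $k$ with principal symbol $p(\partial_\xi)(\xi^TG\xi)^k$.

The map $p\mapsto p(\partial_\xi)(\xi^TG\xi)^k$ is invertible over $\mathcal O_D$. It suffices to check this over the algebraic closure of the residue field, where we may take $G$ to be the identity. The matrix of the map is then rational. It is nonsingular because, for real $p\ne0$, the number $p(\partial)^2|\xi|^{2k}$ is a positive multiple of $\int_{S^{m-1}}p^2$.

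Hence some operator $\partial^\alpha+\sum_{|\beta|<k}b_\beta\partial^\beta$ maps $\mathcal P$ into $\mathcal O_D$. Applying it to monomials in $x_1,\dots,x_m$ of increasing degree shows that all $b_\beta\in\mathcal O_D$. This completes the induction.

Let $\mathcal B\subset\mathcal O_D$ be the algebra generated by $\delta$ and all the $\partial^\alpha x_i$. Since $G^{-1}=(\partial_rx\cdot\partial_sx)$, it contains $1/\delta$ and the entries of $G$, and it is closed under each $\partial_r$. By (3) it is $\Delta$-invariant, so $\mathcal A\subset\mathcal B$. □

Now let $D$ lie at infinity, and put $m'=\dim V$. Near a general point of $D$ choose coordinates $w,y_1,\dots,y_{m'-1}\in\mathbb F$ with $D=\{w=0\}$. From here on we write $\partial_0=-w\,\partial/\partial w$ and $\partial_r=\partial/\partial y_r$. These commuting derivations do not increase $\deg_D$. For some integer $d=d_D\ge1$, the point $z\in V$ with coordinates $(w,y)$ satisfies

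$$z=w^{-d}(\zeta(y)+O(w)),\qquad J:=(\partial_0z,\dots,\partial_{m'-1}z)=w^{-d}(J_0(y)+O(w))\tag{6}$$

The map $\bar V\to\mathbb P^n$ is finite, hence generically an immersion on $D$. So the columns of $J_0=(d\zeta,\partial_1\zeta,\dots)$ are independent. Write $\Gamma(f,g)=\sum G^{rs}\partial_rf\,\partial_sg$, so that $\Pi=JGJ^T$.

**Lemma 3.** *The operator $\Delta$ is a combination of the $\partial_r\partial_s$ and the $\partial_r$ with coefficients in $\mathcal O_D$. In particular it does not increase $\deg_D$.*

*Proof.* Let $z$ be a general point of the chart with $w$ small. By (6), $|\Pi|$ is comparable to $|z|^2|G|$ in Hilbert–Schmidt norm. Write

$$S_1(z,t)=\text{const}+v\cdot(t-\bar z)+T(t),\qquad T(t)=\eta\cdot(t-\bar z)-(t-\bar z)^T\Pi(t-\bar z),$$

where $v\in\operatorname{range}J$ and $\eta$ is Hermitian-orthogonal to $\operatorname{range}J$. The constant and $v\cdot(t-\bar z)$ are orthogonal to $\mathcal I$ and to $T$. Since $S_1\perp\mathcal I$, also $T\perp\mathcal I$. So (4) gives $\|T\|_z^2=\langle S_1,T\rangle_z=\langle Q_1,T\rangle_z$. As $Q_1$ has degree at most two in each variable,

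$$|\eta|^2+2|\Pi|^2\le C|z|^3|\eta|+C|z|^2|\Pi|.$$

We have $S_1=\Delta F-\Gamma(F,F)$ with $F=z\cdot t-z\cdot z/2$. Hence $\eta\equiv-\sum G^{rs}\partial_r\partial_sz$ modulo $\operatorname{range}J$, and $|\eta|\le C|G||z|\le C|\Pi|/|z|$. It follows that $|\Pi|\le C|z|^2$. So $G$ is bounded, and its entries lie in $\mathcal O_D$.

The meromorphic vector fields on $M$ that preserve $\mathbb F$ form an $m$-dimensional $\mathbb F$-space closed under brackets. Express a basis in terms of the $\partial_r$, and choose an $m\times m$ minor of largest $\deg_D$, with index set $\mathcal R$. Cramer's rule gives a new basis

$$X_r=\partial_r+\sum_{s\notin\mathcal R}c_{rs}\partial_s\quad(r\in\mathcal R),\qquad c_{rs}\in\mathcal O_D.$$

The brackets of these fields have no components in $\mathcal R$, so they vanish. The matrix of $\Gamma$ in this frame is $(G^{rs})_{r,s\in\mathcal R}$. Since $X_r\delta/\delta\in\mathcal O_D$ for every nonzero $\delta\in\mathbb F$, the lemma follows from (3). □

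*Proof (**of Theorem 3**).* Define

$$\mathcal A_k=\{f\in\mathcal A:\deg_Df\le kd_D\text{ for all }D\text{ at infinity}\}.$$

By Lemma 2, $\mathcal A_k\subset H^0(\bar V,\mathcal O(k))$. So it is finite dimensional, and $\mathcal A_0=\mathbb C$. By Lemma 3 it is $\Delta$-invariant, hence spanned by eigenfunctions. The orthogonal projection onto $E_\nu$ thus maps the dense space $\mathcal A$ into $\mathcal A\cap E_\nu$. Therefore $\mathcal A$ is exactly the span of all eigenfunctions.

The ring $\bigoplus_kH^0(\bar V,\mathcal O(k))$ is a finite module over the homogeneous coordinate ring $\bigoplus_k\mathcal P_k$. So is its submodule $\bigoplus_k\mathcal A_k$. Hence there are finitely many $f_i\in\mathcal A_{e_i}$, with weights $e_i\ge1$, whose monomials of weight at most $k$ span $\mathcal A_k$.

Fix expansions of $\Delta f_i\in\mathcal A_{e_i}$ and $\Gamma(f_i,f_l)\in\mathcal A_{e_i+e_l}$ in these monomials. By Leibniz's rule, $\Delta$ sends a monomial of weight at most $k$ to a combination of such monomials whose coefficients have absolute sum at most $Ck^2$. Consequently

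$$\text{every eigenvalue of }\Delta\text{ on }\mathcal A_k\text{ is at most }Ck^2.\tag{7}$$

Then $\dim\mathcal P_k\le\dim\mathcal A_k=O(k^m)$, so $\dim V=m$. □

### A.2 Proof of Theorem 1

Assume (1). By Theorem 3, $V$ is the complexification of $M$ near a general point of $M$. So an entire function vanishing on $M$ vanishes on $V$, and $M$ is not pluripolar in $V$. We use two published theorems.

* **Sadullaev [14].** If $E$ is a compact nonpluripolar subset of an irreducible algebraic variety $V\subset\mathbb C^n$ and $B\subset V$ is compact, then there is $C$ such that $\max_B|p|\le C^{\deg p}\max_E|p|$ for all polynomials $p$.
* **Szabó [18].** A compact, simply connected Riemannian manifold whose volume density in geodesic polar coordinates depends only on the radius is a rank one symmetric space.

Extend $K$ to the entire function $\exp(-(z-t)\cdot(z-t)/2)$. Extend $\phi_j$ by $\phi_j(z)=\lambda_j^{-1}\int K(z,t)\phi_j(t)\,d\mu(t)$. On $V$ this agrees with the rational function $\phi_j$.

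The reproducing kernel Hilbert space of $K$ on $\mathbb C^n$ consists of entire functions. In it, the $\sqrt{\lambda_j}\phi_j$ are an orthonormal basis of the complement of the functions vanishing on $M$. Those functions vanish on $V$, so

$$K(z',\bar z)=\sum_j\lambda_j\phi_j(z')\overline{\phi_j(z)}\qquad(z,z'\in V),\tag{8}$$

locally uniformly in $z'$. Moreover $\lambda_j|\phi_j(z)|^2\le K(z,\bar z)=e^{|z|^2-\operatorname{Re}z\cdot z}$ on all of $\mathbb C^n$.

**Lemma 4.** *We have $x\cdot x\in\mathcal A_1$. If $\phi\perp\mathcal A_k$ is a unit vector and $k\ge1$, then $\langle L_K\phi,\phi\rangle\le C^k/k!$. For large $j$, $\log\lambda_j\le-c\,r_j\log r_j$.*

*Proof.* Since $\phi_0$ is constant, $\lambda_0=\int K(z,t)\,d\mu(t)$ on $V$. Hence $\operatorname{Re}z\cdot z\le C(1+|z|)$ there. A pole of $z\cdot z$ of order greater than $d_D$ would violate this for a suitable argument of $w$. This proves the first claim.

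It follows that $|x-t|^{2i}\in\mathcal A_i\otimes\mathcal A_i$. The second claim comes from expanding the exponential, and the third follows from the second and (7). □

The next lemma is where the ordering of the eigenvalues first enters.

**Lemma 5.** *For each $D$ at infinity there is $\kappa\ge0$ such that $G=-\kappa^2e_0e_0^T$ at $w=0$. Here $e_0$ is the basis vector corresponding to $\partial_0$.*

*Proof.* Let $G_0(y)$ be the value of $G$ at $w=0$. Put

$$v(y,y')=J_0(y)^T\,\overline{\zeta(y')},\qquad h(y)=-\frac{v(y,y)^TG_0(y)\,v(y,y)}{|\zeta(y)|^4}.$$

Fix $y$, and write $R=|\zeta(y)|^2|w|^{-2d}$. By (6) and Lemma 4, both $|z|^2$ and $\log K(z,\bar z)$ equal $(1+o(1))R$ as $w\to0$.

*Step 1: a concentrated eigenfunction.* By (8), the numbers $p_j=\lambda_j|\phi_j(z)|^2/K(z,\bar z)$ form a probability distribution. Let $F=z\cdot t-z\cdot z/2$. Then $\sum p_j\nu_j^i=e^{-F}\Delta^ie^F$, where $t$ is held fixed during differentiation and then set equal to $\bar z$.

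All derivatives of $F$ with respect to the $\partial_r$ are $O(R)$, and $\partial_rF=\partial_rz\cdot\bar z+O(R^{1/2})$. By Lemma 3 the first two moments are $-\Gamma(F,F)+O(R)$ and $\Gamma(F,F)^2+O(R^3)$. So the mean is $(h(y)+o(1))R^2$ and the variance is $O(R^3)$. In particular $h(y)\ge0$. By Chebyshev's inequality and the eigenvalue count, for every large $R$ there is an index $j$ with

$$\nu_j=(h(y)+o(1))R^2,\qquad p_j\ge cR^{-m}.$$

*Step 2: its growth.* Let $H(\rho)$ be the maximum of $\log(\lambda_j|\phi_j|^2)$ on the circle $|\zeta(y)|^2|w|^{-2d}=e^\rho$. By the three circles theorem, $H$ is convex for $\rho\ge\rho_0$, with $\rho_0$ independent of $j$. We have $H(\rho)\le(1+o(1))e^\rho$ uniformly in $j$, and $H(\log R)\ge(1-o(1))R$. Comparison with $\rho=\log R\pm\varepsilon$ shows that both one-sided slopes of $H$ at $\log R$ are $(1+o(1))R$.

*Step 3: a small eigenvalue.* If $\phi_j\in\mathcal A_k$, then all slopes of $H$ are at most $k$. So $\phi_j\notin\mathcal A_k$ for some $k=(1-o(1))R$. Since $\mathcal A_k$ is $\Delta$-invariant, $E_{\nu_j}$ contains a unit vector orthogonal to $\mathcal A_k$. By Lemma 4,

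$$\text{the least eigenvalue of }L_K\text{ on }E_{\nu_j}\text{ is at most }e^{-(1+o(1))R\log R}.\tag{9}$$

*Step 4: a large eigenvalue.* Convexity gives $H(\rho_0)\ge-(1+o(1))R\log R$. The entire function $f=\sqrt{\lambda_j}\phi_j$ satisfies $|f(z)|\le e^{|z|^2}$. Let $k=\lceil2R\rceil$. By Cauchy's estimates at radius $\sqrt k$, the function $f$ differs from its Taylor polynomial of degree $k$ by at most $C^RR^{-R}$ on $M$ and on the circle $\rho=\rho_0$. Sadullaev's inequality for this polynomial gives

$$e^{-(1/2+o(1))R\log R}\le C^R\big(\sqrt{\lambda_j}\,\|\phi_j\|_\infty+R^{-R}\big).$$

Therefore

$$\lambda_j\ge e^{-(1+o(1))R\log R}.\tag{10}$$

*Step 5: $h$ is constant.* Suppose $h(y)<h(y')$, and choose $\varepsilon>0$ with $(1+\varepsilon)^2h(y)<h(y')$. Apply the above at $y'$ with a large $R'$, and at $y$ with $R=(1+\varepsilon)R'$. The resulting indices satisfy $\nu_j<\nu_{j'}$. By (1), every eigenvalue of $L_K$ on $E_{\nu_j}$ is at least $\lambda_{j'}$. This contradicts (9) for $j$ and (10) for $j'$.

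*Step 6: polarization.* Put $\kappa^2=h/d^2$ and $G'(y)=G_0(y)+\kappa^2e_0e_0^T$. The function $v(y,y')^TG'(y)v(y,y')$ is holomorphic in $y$, antiholomorphic in $y'$, and zero for $y'=y$. So it vanishes identically. The matrix $J_0^T\overline{J_0}$ is invertible, so for fixed $y$ the scalar multiples of the vectors $v(y,y')$ fill an open subset of $\mathbb C^m$. Hence $G'(y)=0$. □

Let $B_r$ be the span of the $\phi_j$ with $r_j\le r$.

**Lemma 6.** *We have $B_rB_{r'}\subset B_{r+r'}$. There are $\omega_0>0$ and $b\ge0$ such that $\sqrt{\nu_j+b}\in\omega_0\mathbb Z$ for all $j$.*

*Proof.* Let $D$ lie at infinity, and let $\det G$ vanish along $D$ to order $2p$, where $2p$ is a nonnegative integer. By (3) and Lemma 5,

$$\Delta=\kappa^2(\partial_0^2+p\,\partial_0)+w\Delta',$$

where $\Delta'$ does not increase $\deg_D$. Comparing leading terms, any nonzero $\phi\in E_\nu$ satisfies

$$\nu=\kappa^2\ell(\ell+p),\qquad\ell=\deg_D\phi\in\mathbb Z.\tag{11}$$

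Thus $\kappa>0$, and the second claim holds with $b=\kappa^2p^2/4$ and $\omega_0=\kappa/4$.

Let $\psi\in E_\nu$, $\nu>0$, be a nonzero component of $\phi_i\phi_j$. It is a polynomial in $\Delta$ applied to $\phi_i\phi_j$. Since $\mathcal A_0=\mathbb C$, it has a pole along some $D$ at infinity. For this $D$,

$$0<\deg_D\psi\le(\deg_D\phi_i)_++(\deg_D\phi_j)_+.$$

The function $\kappa\sqrt{\ell(\ell+p)}$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. By (11), $\sqrt\nu\le r_i+r_j$. □

Dilate $M$ and $\sigma$ once more so that $\omega_0=1$. The identity (8) and the decay in Lemma 4 are unaffected. All geodesics below have unit speed.

**Lemma 7.** *If $f\in B_r$ and $\gamma$ is a geodesic, then $f\circ\gamma$ is a $2\pi$-periodic trigonometric polynomial of degree at most $r$.*

*Proof.* Let $\Lambda=\Delta+b$, with eigenvalues $\omega_j^2$, where the $\omega_j$ are nonnegative integers. If $\langle f\phi_i,\phi_j\rangle\ne0$, then Lemma 6, applied to $f$ and $\bar f$, gives $|\omega_i-\omega_j|\le|r_i-r_j|\le r$. For a differential operator $T$ define

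$$\mathcal T_k(T)=[\Lambda,[\Lambda,T]]-2k^2(\Lambda T+T\Lambda)+k^4T.$$

This multiplies the $(i,j)$ matrix entry of $T$ by $((\omega_i-\omega_j)^2-k^2)((\omega_i+\omega_j)^2-k^2)$. So $\prod_{0\le k\le r}\mathcal T_k$ annihilates the operator of multiplication by $f$.

Each $\mathcal T_k$ raises the order by at most two. On principal symbols, restricted to the unit cosphere bundle, it acts as $-4(d^2/ds^2+k^2)$, where $d/ds$ generates the geodesic flow. Hence

$$\prod_{0\le k\le r}(d^2/ds^2+k^2)(f\circ\gamma)=0.$$

Since $f\circ\gamma$ is bounded, the lemma follows. □

The coordinate functions lie in some $B_r$. So the geodesics are themselves trigonometric polynomials of bounded degree, and they extend to entire curves in $V$. We next need a crude version of the classical construction of eigenfunctions concentrated along a geodesic.

**Lemma 8.** *Fix a geodesic $\gamma$ and $0<\varepsilon<1$. For all large integers $N$ there are $f\in B_N$ with $\|f\|_2\le1$ and an integer $k\in[N-2N^\varepsilon,N]$ such that the coefficient of $e^{-iks}$ in $f\circ\gamma$ has modulus at least $c>0$.*

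*Proof.* Let $2\pi/q$ be the least period of $\gamma$. Choose a multiple $k$ of $q$ in $[N-2N^\varepsilon,N-N^\varepsilon]$. The curve has finitely many self-crossings, so there is a Fermi chart $(s,y)$ that meets it only in the arc $y=0$. In this chart $\Gamma(s,s)=1+O(|y|^2)$ and $\Gamma(s,y_i)=O(|y|)$.

Put $f_0=e^{-iks}\chi(s)\chi_1(\sqrt k\,y)$, where $\chi\ne0$ and $\chi_1$ are bump functions with values in $[0,1]$ and $\chi_1(0)=1$. For any $g$,

$$(\Delta-k^2)(e^{-iks}g)=e^{-iks}\big[k^2(\Gamma(s,s)-1)g+2ik\Gamma(s,g)-ik(\Delta s)g+\Delta g\big].$$

In the variables $(s,\sqrt k\,y)$, the bracket is $k$ times an operator whose coefficients and their derivatives are bounded on the support, uniformly in $k$. Thus $\|(\Delta-k^2)^lf_0\|_2\le C_lk^l$ for every $l$. For $r_j>N$ this gives

$$|\langle f_0,\phi_j\rangle|\le C_l(r_j-k)^{-l}\le C_l'\,r_j^{-\varepsilon l}.$$

So the projection $f$ of $f_0$ onto $B_N$ differs from $f_0$ by $o(1)$ uniformly. The coefficient of $e^{-iks}$ in $f_0\circ\gamma$ is $\frac q{2\pi}\int\chi>0$. □

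**Lemma 9.** *There is a trigonometric polynomial $g$ such that $|\gamma(s)-\gamma(0)|^2=g(s)$ for every geodesic $\gamma$.*

*Proof.* For $z=\gamma(s+i\tau)$ put

$$\psi_\gamma(s,\tau)=\log K(z,\bar z)=-\sigma^{-2}(z-\bar z)\cdot(z-\bar z)=\sum_lA_l^\gamma(s)e^{l\tau}.$$

The sum is over finitely many integers $l$. It is even in $\tau$ and vanishes at $\tau=0$. We compare it with

$$\Psi(\tau)=\max_j(\log\lambda_j+2\tau r_j),$$

which does not depend on $\gamma$. Let $\tau$ be large. By Lemma 4 there is $C_1\ge1$ such that $\log\lambda_j+2\tau r_j\le-r_j$ whenever $r_j>e^{C_1\tau}$. So the maximum is attained at an index $j_*$ with $r:=r_{j_*}\le e^{C_1\tau}$. Also $r\to\infty$ as $\tau\to\infty$, since all $\lambda_j>0$.

By Lemma 7, $|\phi_j(z)|\le e^{\tau r_j}\|\phi_j\|_\infty$. Summing in (8) gives

$$\psi_\gamma(s,\tau)\le\Psi(\tau)+C\tau.\tag{12}$$

For a lower bound, take $f$ and $k$ from Lemma 8 with $N=\lfloor r\rfloor-1$ and $\varepsilon=1/(4C_1)$. By (1), every $\phi_j\in B_N$ has $\lambda_j\ge\lambda_{j_*}$. So (8) and the Cauchy–Schwarz inequality give $\lambda_{j_*}|f(z)|^2\le K(z,\bar z)$.

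Mahler's inequality [12] states that a polynomial $P=\sum a_lu^l$ of degree at most $2N$ satisfies

$$|a_l|\le\binom{2N}l\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|P(e^{is})|\,ds\Big).$$

Apply it to $P(e^{is})=e^{iNs}f(\gamma(s+i\tau))$ with $l=N-k$, for which $|a_l|\ge ce^{k\tau}$. We obtain

$$\frac1{2\pi}\int_0^{2\pi}\psi_\gamma\,ds\ge\log\lambda_{j_*}+2k\tau-2(N-k)\log(2N)-C\ge\Psi(\tau)-C\tau e^{\tau/4}.\tag{13}$$

By (12) and (13), $\int_0^{2\pi}|\psi_\gamma-\Psi|\,ds=o(e^\tau)$. So any two geodesics satisfy $\int_0^{2\pi}|\psi_\gamma-\psi_{\gamma'}|\,ds=o(e^\tau)$, which forces $A_l^\gamma=A_l^{\gamma'}$ for $l\ge1$. Evenness gives the same for $l\le-1$, and the value at $\tau=0$ gives it for $l=0$.

Thus $\psi_\gamma$ does not depend on $\gamma$. Shifting the parameter of $\gamma$ shows that it does not depend on $s$ either. Analytic continuation to $\tau=-iv$ shows that $|\gamma(s+v)-\gamma(s-v)|^2$ depends only on $v$. □

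*Proof (**of Theorem 1**).* If $m=1$, then $M$ is intrinsically a circle. Let $m\ge2$, and let $W_\gamma(s)$ be the square of the volume density along $\gamma$ in polar coordinates about $\gamma(0)$.

This is the Gram determinant of $m-1$ Jacobi fields. These are derivatives of families of geodesics, so $W_\gamma$ is a trigonometric polynomial of bounded degree. For small $s>0$, Lemma 9 gives

$$\Delta_t|\gamma(0)-t|^2\big|_{t=\gamma(s)}=-g''(s)-g'(s)\frac{W_\gamma'(s)}{2W_\gamma(s)}.$$

The left side is a trigonometric polynomial by Lemma 7. So every complex zero of $W_\gamma$ is a zero of the fixed nonzero trigonometric polynomial $g'$. Since also $W_\gamma(s)\sim s^{2m-2}$ at $0$, only finitely many functions $W_\gamma$ are possible. They depend continuously on the initial vector, and the unit tangent bundle is connected. Hence $W_\gamma$ does not depend on $\gamma$.

Since $W_\gamma(2\pi)=0$, every geodesic has a conjugate point by time $2\pi$. So the universal cover $\tilde M$ is compact, and by Szabó's theorem it is a rank one symmetric space.

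Suppose two points of $\tilde M$ at distance $s_0>0$ have the same image in $M$. Then $g(s_0)=0$. Every metric sphere of radius $s_0$ in $\tilde M$ then lies in one fibre, and so is finite. This happens only if $\tilde M$ is a round sphere and $s_0$ is its diameter, in which case $M=\mathbb{RP}^m$. In all cases $M$ is a compact rank one symmetric space $X$.

Translate the centre of mass of $M$ to the origin. By Lemma 9, $|x-t|^2$ is invariant under the isometries of $X$. So is $x\cdot t$, which is obtained from $-|x-t|^2/2$ by centring in both variables. An invariant kernel acts as a scalar on each Laplacian eigenspace of $X$. As $x\cdot t$ is positive semidefinite, of finite rank and of mean zero,

$$x\cdot t=\sum_{k=1}^La_kZ_k(x,t),\qquad Z_k(x,t)=\sum_jY_{k,j}(x)Y_{k,j}(t),\qquad a_k\ge0.\tag{14}$$

This says that $M$ is congruent to $\Phi_a(X)$. The kernel $K$ is invariant as well, so $L_K$ is a function of $\Delta$. □

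### A.3 Proofs of Theorem 2 and Corollary 1

*Proof (**of Theorem 2**).* Clearly (i) implies (ii). Assume (ii). Then (14) holds by Theorem 1. As $\sigma\to\infty$, the eigenvalue of $L_K$ on the $k$-th eigenspace, $k\ge1$, is $2a_k/\sigma^2+O(\sigma^{-4})$. So the $a_k$ are nonincreasing, which gives (iii).

Assume (iii). By [8], $Z_k$ is a positive multiple of the Jacobi polynomial $P_k^{(\alpha,\beta)}(\cos\theta)$. Here $\theta=\pi\operatorname{dist}(x,t)/\operatorname{diam}X$ and $\alpha\ge\beta\ge-1/2$. Since $Z_1$ decreases strictly with distance, $\Phi_a$ is injective. The metric that it induces is invariant, hence a constant multiple of the metric of $X$.

The kernel $D_l=\sum_{k=0}^lZ_k$ is smoothing, and it is a positive multiple of $P_l^{(\alpha+1,\beta)}(\cos\theta)$ by [19, (4.5.3)]. Gasper's theorem [9] states that if $\alpha'\ge\beta'>-1$ and $\alpha'+\beta'\ge-1$, then a product of two polynomials $P_l^{(\alpha',\beta')}$ is a nonnegative combination of such polynomials. So the convex cone generated by the $D_l$ is closed under products.

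Summation by parts puts $a_1+x\cdot t=a_1Z_0+\sum_{k\ge1}a_kZ_k$ in this cone. As $|x|$ is constant on $\Phi_a(X)$, the Gaussian kernel is a positive multiple of $\exp(2(a_1+x\cdot t)/\sigma^2)$. It is therefore a uniform limit of elements of the cone, which proves (i). □

*Proof (**of Corollary 1**).* The constants are eigenfunctions of every polynomial kernel. So the moments, and hence the law, of $x\cdot t$ under $t\sim\mu$ do not depend on $x\in M$. In particular $\max_{t\in M}x\cdot t$ is constant. At a point of largest norm $\rho$ it equals $\rho^2$, and this forces $|x|=\rho$ throughout $M$. Every Gaussian kernel on $M$ is then a positive multiple of

$$\sum_{d\ge0}\frac{(2/\sigma^2)^d}{d!}(1+x\cdot t)^d,$$

so it is smoothing. □
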